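\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,float,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf{1}}

\title{\bf The Exact Price of Double Robustness for Conformal Prediction
with Arbitrary Time-Series Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampson and Chan showed that, under nine regularity conditions, sequential
conformalized density regions have asymptotic conditional coverage if either a
density model or a model for the scores is correct. We keep their regions and
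change the rule for the threshold. The resulting method, Defensive Conformalized
Density Regions (DCDR), accepts countably many working models.

For every time series, the error of DCDR in coverage given the entire past is,
almost surely in the limit superior, at most twice the error of the best model.
Double robustness is the case in which that error is zero. For every continuous
time-averaged criterion that weighs coverage error against model error, we find
the best guarantee available to a doubly robust method, and DCDR attains all of
these guarantees at once. In $L^p$ the optimal factor is the norm of the
centering operator $Z\mapsto Z-\E Z$.

The $L^p$ bounds also hold in finite samples, with remainders that are optimal up
to an iterated logarithm. No bound by the product of two model errors is
possible. Asymptotically minimal size is retained when the density estimate is
consistent.
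\end{abstract}

\section{Introduction}

Suppose that a time series $(X_1,Y_1),(X_2,Y_2),\ldots$ is revealed one step at a
time. The feature vector $X_t$, which may contain lagged responses, arrives
first, and a prediction set $\hat C_t$ must be issued before $Y_t$ is seen. Let
$\cH_t$ be the information available at that moment. It consists of
$X_1,\ldots,X_t$, $Y_1,\ldots,Y_{t-1}$, and any training data or independent
random draws used so far. For $\alpha\in(0,1)$, the conditional coverage error is
\[
e_t=\PP(Y_t\notin\hat C_t\mid\cH_t)-\alpha .
\]
If $\E|e_t|\to0$, the sets are asymptotically conditionally valid in the usual
sense,
\begin{equation}\label{eq:valid}
\PP(Y_t\in\hat C_t\mid X_t)\to1-\alpha\quad\text{in probability}.
\end{equation}
Our goal is to determine how small $e_t$ can be made when several models are
available, none is known to be right, and nothing is assumed about the series.

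\subsection{Motivation and Preview for DCDR}

The Sequential Conformalized Density Regions (SCDR) of \citet{SC} combine an
estimated conditional density with an autoregressive model for the conformity
scores. Their Theorem~3 gives \eqref{eq:valid} when either model is correct. Its
nine assumptions include a location-scale family with independent innovations, a
compact sample space, decay of certain covariances, and a bound on the weights of
a random forest. The theorem leaves open whether such conditions are needed, what
can be said in finite samples, and what happens when both models are slightly
wrong.

We answer these questions for a method that uses the same scores and the same
candidate sets, but selects among the sets differently. Let $\Delta_t^k$ be the
Kolmogorov distance between the true conditional distribution of the score at
time $t$ and the forecast of working model $k$. For every process, Defensive
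Conformalized Density Regions (DCDR) satisfy
\begin{equation}\label{eq:preview}
\limsup_{t\to\infty}|e_t|\le2\inf_k\limsup_{t\to\infty}\Delta_t^k
\qquad\text{almost surely}.
\end{equation}
This bound controls each late prediction, with no averaging over time. For time
averages in $L^p$, the factor $2$ becomes the norm $c_p$ of the centering
operator. These are instances of a general result that gives the exact value of
every continuous criterion (Theorems~\ref{thm:main} and~\ref{thm:lower}).
Theorems~\ref{thm:finite} and~\ref{thm:rate} treat finite samples.
Theorems~\ref{thm:dr} and~\ref{thm:size} recover the coverage and size
conclusions of \citet{SC} under weaker conditions.

\subsection{Related Work}

The closest work is SCDR, which builds on the sequential method of \citet{XX}.
Both fit a quantile random forest (QRF) to lagged scores and use its predicted
quantile as the threshold. In the proof of double robustness, a correct density
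makes the scores nearly i.i.d., after which consistency of the QRF is invoked.
Both halves of that theorem therefore depend on the forest.

Online methods such as those of \citet{GC} and \citet{PID} adjust the threshold
after each observation. With $\err_t=\one\{Y_t\notin\hat C_t\}$, they ensure
\[
\frac1T\sum_{t\le T}(\err_t-\alpha)\to0 .
\]
\citet{Bastani} and \citet{PR} control such averages within groups or against
test functions. These guarantees concern signed averages, in which errors can
cancel.

Other results obtain conditional coverage from assumptions on the data.
\citet{Areces} use a correctly specified quantile model, and \citet{LRC} treat
independent data with drift. \citet{HY} study a relaxed form of conditional
coverage for stationary series. For i.i.d.\ data with a smooth conditional
density, \citet{Ohn} calibrates highest density sets at the minimax rate even if
the density estimate is inconsistent. His bounds are uniform in the features.
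Ours hold along the observed series, without independence or smoothness.

Our threshold rule is an instance of defensive forecasting \citep{VTS}, in which
the forecaster prevents a mixture of bettors from gaining capital. \citet{PR}
apply this idea to quantiles. We use the capital update of \citet{CMS} and let
models abstain as in \citet{FSSW}. The mean-square bound \eqref{eq:mse} below is
essentially the argument of \citet{Vovk} for second-guessing experts, carried
over to coverage. Qualitative almost sure learning from a countable family is
studied as weak merging by \citet{Noguchi}. An optimal factor of two appears in
i.i.d.\ density selection \citep{BKM}. The constant $c_p$ was computed by
\citet{Fr}, and the reduction to two-point laws that we use is also the basis of
the proof by \citet{Mori}; see \citet{SS}. To our knowledge, the bound
\eqref{eq:preview}, the exact values for general criteria, and the matching lower
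bounds are new.

\section{Methodology}

Let $Y_t$ take values in a Borel set $\cY\subseteq\mathbb R^d$ of positive
measure, and let $P_t$ be its conditional law given $\cH_t$. We write $|A|$ for
Lebesgue measure, $\TV$ for total variation distance, and $J=[-\alpha,1-\alpha]$.

At time $t$, any algorithm may be used to fit a finite-valued conditional density
$\hat f_t$ from the information in $\cH_t$. We take $\hat f_t(\cdot\mid X_t)$ to
have no flat parts, meaning that it assumes each value on a null set. Normal
mixtures have this property, and a vanishing perturbation gives it to any
estimator (Appendix~\ref{app:dr}). Let $\hat c_t>0$ be the cutoff of the fitted
$1-\alpha$ highest density region. As in SCDR, the score and the candidate sets
are
\[
V_t(y)=\hat f_t(y\mid X_t)/\hat c_t,\qquad
C_t(q)=\{y:V_t(y)\ge q\},\quad q\in[0,\infty].
\]
Thus $C_t(0)=\cY$ and $C_t(\infty)=\emptyset$. Write $V_t=V_t(Y_t)$. The true
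miscoverage of $C_t(q)$ is
\[
F_t(q)=\PP(V_t<q\mid\cH_t).
\]

A \emph{working model} $k$ supplies at each time a continuous forecast
$G_t^k:[0,\infty]\to[0,1]$ of $F_t$, and an indicator $I_t^k$ that equals $1$ if
the model is active and $0$ if it abstains. Both are $\cH_t$-measurable. The
error of the model is
\[
\Delta_t^k=\sup_q|G_t^k(q)-F_t(q)|.
\]
We fix a finite or countable list of models, with positive weights $\pi_k$
summing to one.

Next, fix a countable set $\mathcal D$ of continuous functions $h:J\to[-1,1]$,
dense among all such functions in the supremum norm. We require it to contain the
constants $\pm1$ and the functions
\[
h_p(u)=\sgn(u)|u|^{p-1},\qquad s_a(u)=\sgn(u)(|u|-a)_+
\]
for all rational $p>1$ and $a\in(0,1)$. Give its elements positive weights
$\nu(h)$ summing to one, with $\nu(h_2)=1/2$ and
$\nu(h_{1+2^{-m}})=1/\{4m(m+1)\}$ for $m\ge1$.

A \emph{bettor} is a triple $i=(k,h,j)$ with $h\in\mathcal D$ and $j\ge1$ an
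integer. Its initial capital, and the fraction that it stakes on a miss if the
threshold is $q$, are
\[
w_i=\frac{\pi_k\,\nu(h)}{j(j+1)},\qquad
\lambda_t^i(q)=2^{-j}I_t^k\,h\big(G_t^k(q)-\alpha\big).
\]
DCDR chooses a threshold at which the stakes balance, as described in
Algorithm~\ref{alg}.

\begin{algorithm}[H]
\caption{DCDR}\label{alg}
\textbf{Input:} level $\alpha$, a density algorithm, and a weighted list of
working models.\\
\textbf{Procedure:}
\begin{algorithmic}[1]
\State Set $W_0^i=w_i$ for every bettor $i$
\For{$t=1,2,\ldots$}
\State Observe $X_t$ and compute $\hat f_t$, $\hat c_t$, $G_t^k$ and $I_t^k$
\State $S_t(q)=\sum_iW_{t-1}^i\lambda_t^i(q)$
\State $q_t=\min\{q\in[0,\infty]:S_t(q)\ge0\}$, or $q_t=\infty$ if there is no
such $q$
\State \textbf{Output:} $\hat C_t=C_t(q_t)$
\State Observe $Y_t$ and set
$W_t^i=W_{t-1}^i\{1+\lambda_t^i(q_t)(\err_t-\alpha)\}$
\EndFor
\end{algorithmic}
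\end{algorithm}

To make the sum in step 4 finite, one can enumerate the bettors and let the $n$th
stake nothing before time $n$. Each bettor then misses finitely many rounds,
which does not affect Theorems~\ref{thm:main}, \ref{thm:dr} and~\ref{thm:size}.

\subsection{Choice of Working Models}\label{sec:list}

Any conditional density gives a working model, because it assigns a probability
to each $C_t(q)$. So does the distribution function fitted by a QRF, after linear
interpolation. We call a list \emph{standard} if it includes the following
countable collection.
\begin{itemize}
\item \emph{The current density.} This model is always active, with
$G_t(q)=\int_{C_t(q)^c}\hat f_t(y\mid X_t)\,dy$.
\item \emph{Frozen densities.} For integers $n,R\ge1$, take
$G_t(q)=\int_{C_t(q)^c}\hat f_n(y\mid X_t)\,dy$, active when $t\ge n$ and
$\|X_t\|\le R$. Before time $n$, set $G_t=0$.
\item \emph{Local score models.} For each order $w\ge1$, each open box
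$B\subset\mathbb R^w$ with rational corners, and each $g$ in a countable
uniformly dense set of continuous functions $[0,\infty]\to[0,1]$, take $G_t=g$,
active when $t>w$ and $(V_{t-1},\ldots,V_{t-w})\in B$.
\end{itemize}
The frozen densities will turn consistency in probability into almost sure
coverage. The local models remove the need to know the autoregressive order.

\section{Theoretical Results}

Proofs are collected in the Appendix. For a bounded sequence $x=(x_t)$ and
$1\le p<\infty$, write
\[
\|x\|_{p,T}=\Big(\frac1T\sum_{t\le T}|x_t|^p\Big)^{1/p},\qquad
\|x\|_p=\limsup_{T\to\infty}\|x\|_{p,T}.
\]

\subsection{Coverage Results}

A \emph{criterion} is a continuous function $\psi(e,\Delta)$ on $J\times[0,1]$
that is nonincreasing in $\Delta$. It measures coverage error after an allowance
for model error. Its \emph{value} is
\[
\Gamma(\psi)=\sup\big\{\E\,\psi(\xi,|\xi-b|):\ b\in J,\ \xi\text{ a
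$J$-valued random variable with }\E\xi=0\big\}.
\]
Let $c_p$ be the least constant such that $\E|Z-\E Z|^p\le c_p^p\,\E|Z|^p$ for
all bounded random variables $Z$. Then $1\le c_p\le2$ and $c_1=2$. For
$1<p<\infty$, \citet{Fr} proved that
\[
c_p=\max_{0\le r\le1}\big\{r^{p-1}+(1-r)^{p-1}\big\}^{1/p}
\big\{r^{1/(p-1)}+(1-r)^{1/(p-1)}\big\}^{1-1/p}.
\]
For example, $c_2=1$, $c_3\approx1.096$ and $c_4\approx1.212$.

\begin{theorem}\label{thm:main}
For every data generating process and every list of working models, DCDR
satisfies the following with probability one, simultaneously for all $k$.
\begin{enumerate}
\item[(i)] $\limsup_tI_t^k|e_t|\le2\limsup_tI_t^k\Delta_t^k$.
\item[(ii)] For every criterion $\psi$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}I_t^k
\big\{\psi(e_t,\Delta_t^k)-\Gamma(\psi)\big\}\le0 .
\]
\item[(iii)] $\|I^ke\|_p\le c_p\|I^k\Delta^k\|_p$ for every $1\le p<\infty$.
\end{enumerate}
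\end{theorem}

To see why centering appears, let $u_t=G_t^k(q_t)-\alpha$ be the coverage error
that model $k$ predicts for the issued set. No bettor can become rich, so $e_t$
averages to zero over the times at which $u_t$ is near any given value $b$. At
those times $e_t$ behaves like a centered variable $\xi$, while the error of the
model is at least about $|\xi-b|$. Part (i) needs a further argument, since an
average cannot detect rare failures. The bettor using $s_a$ stakes nothing unless
$|u_t|>a$. If the model is eventually accurate to within $a$, every late bet that
it does place is favorable, however rare these bets are.

Part (ii) also covers one-sided losses. For instance, $\E\xi_+\le\E|\xi-b|$
whenever $\E\xi=0$. Taking $\psi=e_+-\Delta$ shows that long-run average
undercoverage is at most the average error of any model that is always active.
The next result gives finite-sample forms of (i) and (iii).

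\begin{theorem}\label{thm:finite}
Let $\delta\in(0,1)$ and $L=1+\log\{\log_2(4T)/(\delta\pi_k)\}$. There are
constants $K_p$, depending only on $p$ and the fixed weights $\nu$, with the
following property. For every process, with probability at least $1-\delta$, for
all $k$ and $T$ and all rational $p\ge1$ and $a\in(0,1)$,
\begin{gather}
\|I^ke\|_{p,T}\le c_p\|I^k\Delta^k\|_{p,T}+K_p(L/T)^{1/\max(p,2)},
\label{eq:lp}\\
\sum_{t\le T}I_t^k(|e_t|-2a)_+^2\le7\sum_{t\le T}I_t^k(\Delta_t^k-a)_+^2
+32\log\frac6{\delta\pi_k\nu(s_a)}.\label{eq:excess}
\end{gather}
In addition, for all $k$ and $T$,
\begin{equation}\label{eq:mse}
\E\sum_{t\le T}I_t^ke_t^2\le\E\sum_{t\le T}I_t^k(\Delta_t^k)^2+4\log(4/\pi_k).
\end{equation}
\end{theorem}

If an always active model has error at most $a$, then \eqref{eq:excess} shows
that $|e_t|$ exceeds $2a+\epsilon$ only $O(\epsilon^{-2})$ times over the whole
infinite horizon.

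For double robustness in the original sense, only one of the next two assumptions
has to hold.

\begin{assumption}\label{as:density}
There is a conditional density $f$ such that $P_t$ has density $f(\cdot\mid X_t)$
for every $t$. For each $R$, the quantity
\[
\epsilon_{n,R}=\sup_{\|x\|\le R}\TV\big(\hat f_n(\cdot\mid x),f(\cdot\mid x)\big),
\]
with $x$ restricted to the feature space, tends to zero in probability along some
subsequence of $n$.
\end{assumption}

\begin{assumption}\label{as:score}
For some $w\ge1$ and all $t>w$, the vector $(V_{t-1},\ldots,V_{t-w})$ lies in a
closed set $\mathbb B$, and $F_t=F(\cdot\mid V_{t-1},\ldots,V_{t-w})$. Here each
$F(\cdot\mid v)$ is a continuous distribution function, and
$v\mapsto F(\cdot\mid v)$ is continuous on $\mathbb B$ in the supremum norm.
\end{assumption}

Write $\tau_t=\TV(\hat f_t(\cdot\mid X_t),P_t)$ for the error of the current
density.

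\begin{theorem}\label{thm:dr}
Run DCDR with a standard list. Suppose that Assumption~\ref{as:density} holds and
put $Z_t=X_t$, or that Assumption~\ref{as:score} holds and put
$Z_t=(V_{t-1},\ldots,V_{t-w})$. Then, almost surely,
\[
e_t\,\one\{\|Z_t\|\le R\}\to0\quad\text{for every }R .
\]
Hence $e_t\to0$ almost surely if $(Z_t)$ is bounded. If $(Z_t)$ is bounded in
probability, then $\E|e_t|\to0$ and \eqref{eq:valid} holds. Without either
assumption, $e_t\to0$ almost surely on the event $\{\tau_t\to0\}$.
\end{theorem}

We compare this with Theorem~3 of \citet{SC}. Their Assumptions 5--7, with
innovations independent of the available information, imply
Assumption~\ref{as:density} with bounded features. Their Assumptions 3 and 4,
with a correctly specified autoregression, imply Assumption~\ref{as:score}.
Correct specification has to be understood relative to the conditioning
information, as Section~\ref{sec:example} shows. Boundedness of the scores in
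probability is automatic in a compact setting like theirs. Indeed
$\hat c_t\ge\alpha/|\cY|$, so $\E V_t\le M|\cY|/\alpha$ when the densities of
$P_t$ are bounded by $M$.

Theorem~\ref{thm:dr} thus needs no location-scale structure, compact response
space, covariance decay, condition on forest weights, strict monotonicity, or
knowledge of the order $w$. Its conclusion conditions on the entire past. The
optimal size in their Theorem~4 is also retained. Let
$v_t(\gamma)=\inf\{|A|:P_t(A)\ge\gamma\}$.

\begin{theorem}\label{thm:size}
If $P_t$ has a density and $r_t=|e_t|+2\tau_t\le\alpha/2$, then
\[
|\hat C_t|\le v_t(1-\alpha)+\frac{2r_t}{\alpha}\,v_t(1-\alpha/2).
\]
In particular, suppose that the list is standard, Assumption~\ref{as:density}
holds, $\tau_t=o_p(1)$, and both $X_t$ and $v_t(1-\alpha/2)$ are $O_p(1)$. Then
$|\hat C_t|\le v_t(1-\alpha)+o_p(1)$.
\end{theorem}

\subsection{Optimality Results}

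The lower bounds already hold for independent responses without features. Let
$\hat f_t=f_0$ be any fixed density without flat parts, and let $A=C_t(1)$ be its
$1-\alpha$ highest density region. For $\theta\in J$, let $P^\theta$ have density
\[
f_0(y)\Big\{1+\frac\theta\alpha\one(y\notin A)
-\frac\theta{1-\alpha}\one(y\in A)\Big\},
\]
so that $P^\theta(A^c)=\alpha+\theta$. The data are independent with
$Y_t\sim P^{\theta_t}$, for a deterministic sequence $(\theta_t)$. For $b\in J$,
model $b$ is always active and forecasts the score distribution under $P^b$.
Model $0$ is thus the density model. Since $\TV(P^\theta,P^b)=|\theta-b|$ is
attained on $A$, we have $\Delta_t^b=|\theta_t-b|$.

A \emph{procedure} is any jointly measurable rule that forms a set $\hat C_t$
from the past responses and an independent random seed. We call it
\emph{consistent} if
\[
\frac1T\sum_{t\le T}\E\,P^0(\hat C_t\triangle A)\to0
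\quad\text{when the data are i.i.d.\ from }P^0 .
\]
For sets of the form $C_t(q)$, we have $P^0(\hat C_t\triangle A)=|e_t|$ under
$P^0$. Consistency then asks only for conditional coverage, on average, when the
density model is exact. For sets of other shapes, it asks that they approach the
oracle region in that case. This is all that we require of a doubly robust
competitor. Put $\beta=\min(\alpha,1-\alpha)$.

\begin{theorem}\label{thm:lower}
The following hold for every consistent procedure.
\begin{enumerate}
\item[(i)] For each $0<b\le\beta/2$ there is a sequence $(\theta_t)$ with
$\limsup_t\Delta_t^b=b$ and $\limsup_t\Delta_t^0=2b$, under which
$\limsup_t|e_t|\ge2b$ almost surely.
\item[(ii)] For each $J$-valued $\xi$ with $\E\xi=0$ there is a sequence
$(\theta_t)$ under which, almost surely, for every $b\in J$ and every criterion
$\psi$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\psi(e_t,\Delta_t^b)
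\ge\E\,\psi(\xi,|\xi-b|).
\]
\item[(iii)] Let $1\le p<\infty$, $0<c<c_p$ and $\epsilon>0$. There are a number
$b\in J$, not depending on the procedure, and a sequence $(\theta_t)$ with
$0<\|\Delta^b\|_p\le\epsilon$, under which
$\|e\|_p\ge\|\Delta^0\|_p>c\|\Delta^b\|_p$ almost surely.
\end{enumerate}
\end{theorem}

None of the quantities $2$, $\Gamma(\psi)$ and $c_p$ in Theorem~\ref{thm:main}
can therefore be lowered, even by a procedure designed for one criterion and two
known models. In semiparametric estimation, a doubly robust error is often
bounded by a multiple of the product of two model errors. Letting $b\to0$ in (i),
or $\epsilon\to0$ in (iii), rules out such a bound here.

\begin{theorem}\label{thm:rate}
For $1\le p<\infty$ and integers $1\le m\le T$, there is a list of $2^m$ always
active models with the following property. For every procedure that outputs sets
of the form $C_t(q)$, there is a process under which one of the models has zero
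error and
\[
\E\|e\|_{p,T}\ge\frac\beta{32}\Big(\frac mT\Big)^{1/\max(p,2)} .
\]
\end{theorem}

With equal weights, the remainder in \eqref{eq:lp} has this order, apart from the
additive $\log\log T$ term in $L$.

\section{Doubly Robust Demonstration}\label{sec:example}

The numbers in this section come from direct calculation. Let $\alpha=0.1$ and
$Y_t=X_t\varepsilon_t$, where the $X_t$ are uniform on $\{1,2\}$, the
$\varepsilon_t$ are standard Normal, and all are independent. Build the scores
from the standard Normal density $\phi$, which wrongly ignores $X_t$.

The scores are i.i.d., so any autoregression describes them correctly given their
own past. The quantile that a QRF estimates is then constant, and gives the
interval with endpoints near $\pm2.615$. Its coverage is about $0.991$ when
$X_t=1$ and $0.809$ when $X_t=2$, so \eqref{eq:valid} fails. This is why
Assumption~\ref{as:score} conditions on $\cH_t$.

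Now run DCDR with the same scores. If the model $\mathcal N(0,X_t^2)$ is on the
list with weight $1/2$, then \eqref{eq:mse} gives
$\E\sum_{t=1}^\infty e_t^2\le4\log8<8.32$. Suppose instead that the list includes
the slightly wrong model $\mathcal N(0,(1.05X_t)^2)$. Its error is at most
$2\phi(1)\log1.05<0.024$. By Theorem~\ref{thm:main}, almost surely every
sufficiently late prediction has conditional coverage within $0.048$ of $0.9$,
and the long-run root mean square error is below $0.024$.

\section{Conclusion}

Changing the threshold rule makes conformalized density regions robust to any
countable list of working models, for arbitrary time series. The coverage error
is controlled by the error of the best model, with constants that no consistent
procedure can improve. These guarantees are for DCDR; we make no such claim for
the forest threshold of SCDR.

Two questions remain. The first is practical: the constants $K_p$ are not
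optimized, and we have not studied the method by simulation. The second is whether
the same exact values hold for multi-step prediction, where several sets must be
issued before the outcome of the first is known.

\appendix
\section{Proofs for Section 3}

Throughout, $u_t^k=G_t^k(q_t)-\alpha$. Since $e_t=F_t(q_t)-\alpha$,
\begin{equation}\label{eq:gap}
e_t,u_t^k\in J,\qquad|e_t-u_t^k|\le\Delta_t^k .
\end{equation}

\subsection{Coverage Results}

We start with two lemmas. The first is the standard defensive forecasting
argument.

\begin{lemma}\label{lem:bet}
Algorithm~\ref{alg} is well defined. For every bettor $i=(k,h,j)$ and every $T$,
with $\lambda_t=\lambda_t^i(q_t)$,
\begin{equation}\label{eq:path}
\sum_{t\le T}\lambda_t(\err_t-\alpha)\le\log\frac1{w_i}+\sum_{t\le T}\lambda_t^2 .
\end{equation}
On an event $\Omega_\delta$ of probability at least $1-\delta$, for all $i$ and
$T$,
\begin{equation}\label{eq:bet}
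\sum_{t\le T}I_t^kh(u_t^k)e_t\le2^j\log\frac1{\delta w_i^2}
+\frac98\,2^{-j}\sum_{t\le T}I_t^kh(u_t^k)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Capitals stay positive because $|\lambda_t^i|\le1/2$. Suppose that
$\sum_iW_{t-1}^i\le1$, as is true for $t=1$. The series for $S_t$ then converges
uniformly, so $S_t$ is continuous and $q_t$ is well defined and
$\cH_t$-measurable. If $0<q_t<\infty$, then $S_t(q_t)=0$. If $q_t=0$, then
$S_t(q_t)\ge0$ and $\err_t=0$. If $q_t=\infty$, then $S_t(q_t)\le0$ and
$\err_t=1$. In every case the total capital changes by
$S_t(q_t)(\err_t-\alpha)\le0$.

By induction, $W_T^i\le1$. Taking logarithms and using $\log(1+x)\ge x-x^2$ for
$|x|\le1/2$ gives \eqref{eq:path}.

Given $\cH_t$, the variable $\lambda_t\{e_t-(\err_t-\alpha)\}$ has mean zero and
lies in an interval of length $|\lambda_t|$. By Hoeffding's lemma,
\[
\exp\Big(\sum_{t\le T}\big[\lambda_t\{e_t-(\err_t-\alpha)\}-\lambda_t^2/8\big]\Big)
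\]
is a supermartingale starting at one. By Ville's inequality it stays below
$1/(\delta w_i)$ for all $T$, except with probability at most $\delta w_i$. Take
a union bound over $i$, add the logarithm of this inequality to \eqref{eq:path},
and multiply by $2^j$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $\varphi$ be a real function on an interval with $0$ in its interior. Suppose
that $\E\varphi(\xi)\le0$ for every mean-zero $\xi$ taking at most two values in
the interval. Then there is a real $\kappa$ with $\varphi(e)\le\kappa e$ for all
$e$.
\end{lemma}

\begin{proof}
The choice $\xi=0$ gives $\varphi(0)\le0$. For $x,y>0$, the mean-zero law on
$\{x,-y\}$ gives $y\varphi(x)+x\varphi(-y)\le0$, that is,
$\varphi(x)/x\le-\varphi(-y)/y$. Hence $\kappa=\sup_{x>0}\varphi(x)/x$ is finite
and works on both sides of zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix $k$ and drop it from the notation. The functions $h_p$ and $s_a$ vanish at
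zero, so we may replace $e_t$, $u_t$ and $\Delta_t$ by zero at inactive times.
All sums run over $t\le T$.

\emph{Proof of \eqref{eq:mse}.} The bettor $(k,h_2,1)$ has $w_i=\pi_k/4$ and
$\lambda_t=u_t/2$. Taking expectations in \eqref{eq:path} gives
$\E\sum(2u_te_t-u_t^2)\le4\log(4/\pi_k)$. Now use
$e_t^2=(e_t-u_t)^2+2u_te_t-u_t^2$ and \eqref{eq:gap}.

For the rest of the proof we work on $\Omega_\delta$.

\emph{Proof of \eqref{eq:excess}.} Put $z_t=s_a(u_t)$ and $g_t=(\Delta_t-a)_+$.
Since $z_tu_t=z_t^2+a|z_t|$, \eqref{eq:gap} gives
\[
z_te_t\ge z_t^2-|z_t|g_t\ge\tfrac{25}{32}z_t^2-\tfrac87g_t^2 .
\]
Let $\ell=\log\{6/(\delta\pi_k\nu(s_a))\}$. For the bettor $(k,s_a,2)$,
\eqref{eq:bet} gives $\sum z_te_t\le8\ell+\frac9{32}\sum z_t^2$. Therefore
$\sum z_t^2\le16\ell+\frac{16}7\sum g_t^2$. Finally,
$(|e_t|-2a)_+\le|z_t|+g_t$, so
\[
\sum(|e_t|-2a)_+^2\le2\sum z_t^2+2\sum g_t^2\le32\ell+7\sum g_t^2 .
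\]

\emph{Proof of \eqref{eq:lp} for $p>1$.} The function
$\varphi(e)=|e|^p-c_p^p|e-1|^p$ on $\mathbb R$ satisfies the hypothesis of
Lemma~\ref{lem:sep}, by the definition of $c_p$ applied to $Z=\xi-1$. The
resulting slope obeys $1=\varphi(1)\le\kappa\le-\varphi(-1)\le4^p$. Evaluating at
$e/u$ and multiplying by $|u|^p$ gives
\begin{equation}\label{eq:point}
|e|^p\le c_p^p|e-u|^p+\kappa\,h_p(u)\,e .
\end{equation}
This also holds for $u=0$, because $c_p\ge1$.

Put $Q=\sum h_p(u_t)^2\le T$ and $\Lambda=4L+2\log\{1/\nu(h_p)\}$. Let $j\ge1$ be
the least integer with $4^j\Lambda\ge Q$. Then $j+1\le\log_2(4T)$, so the bettor
$i=(k,h_p,j)$ has $\log\{1/(\delta w_i^2)\}\le\Lambda$. Moreover,
$2^j\le2+2\sqrt{Q/\Lambda}$ and $2^{-j}Q\le\sqrt{Q\Lambda}$. Since
\eqref{eq:bet} holds for all $j$ at once,
\[
\sum h_p(u_t)e_t\le2\Lambda+4\sqrt{Q\Lambda}.
\]

Write $x=\|e\|_{p,T}\le1$, $y=\|\Delta\|_{p,T}$ and $\rho=\Lambda/T$. We bound
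$x-c_py$ by a multiple of $\rho^{1/\max(p,2)}$, and may assume that $x>c_py$ and
$x>\rho^{1/\max(p,2)}$. Then $\|u\|_{p,T}\le x+y\le2x$. Summing \eqref{eq:point}
gives
\[
x^{p-1}(x-c_py)\le x^p-c_p^py^p\le4^p\big(2\rho+4\sqrt{\rho Q/T}\big).
\]
If $1<p\le2$, Jensen's inequality gives $Q/T\le(2x)^{2p-2}$, and
$\rho/x^{p-1}\le\rho/x\le\sqrt\rho$. Hence
\begin{equation}\label{eq:smallp}
x\le c_py+160\sqrt{\Lambda/T}\qquad(1<p\le2).
\end{equation}
If $p>2$, then $Q/T\le(2x)^p$ because $|u_t|\le1$. Both $\rho x^{1-p}$ and
$\sqrt\rho\,x^{1-p/2}$ are at most $\rho^{1/p}$, so
$x\le c_py+4^p(2+4\cdot2^{p/2})\rho^{1/p}$. In both cases \eqref{eq:lp} follows,
since $\Lambda\le[4+2\log\{1/\nu(h_p)\}]L$.

\emph{Proof of \eqref{eq:lp} for $p=1$.} Let $m=\lceil\log_2(2T)\rceil$ and apply
\eqref{eq:smallp} with the exponent $r=1+2^{-m}$. Here $\nu(h_r)\ge1/(8m^2)$ and
$m\le\log_2(4T)$, so $\Lambda\le9L$. Since $0\le\Delta_t\le1$, the weighted
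arithmetic-geometric mean inequality gives
\[
\|\Delta\|_{r,T}\le\|\Delta\|_{1,T}^{1/r}\le\|\Delta\|_{1,T}+(r-1)
\le\|\Delta\|_{1,T}+\frac1{2T}.
\]
Thus $\|e\|_{1,T}\le\|e\|_{r,T}\le2\|\Delta\|_{1,T}+481\sqrt{L/T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event $\bigcup_{n\ge2}\Omega_{1/n}$ has probability one. Fix an outcome in it
and a model $k$.

(i) The claim is trivial if $\limsup_tI_t^k\Delta_t^k=1$. Otherwise take a
rational $a\in(0,1)$ above this limit superior. The right side of
\eqref{eq:excess} is bounded in $T$, so $I_t^k(|e_t|-2a)_+\to0$. Now let $a$
decrease to the limit superior.

(ii) Divide \eqref{eq:bet} by $T$, let $T\to\infty$, and then let $j\to\infty$.
This gives
\begin{equation}\label{eq:cal}
\limsup_{T\to\infty}\frac1T\sum_{t\le T}I_t^kh(u_t^k)e_t\le0
\end{equation}
for all $h\in\mathcal D$. By density and scaling, \eqref{eq:cal} holds for every
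continuous $h$ on $J$.

Fix $\psi$ and $\epsilon>0$. For each $b\in J$, Lemma~\ref{lem:sep} provides
$\kappa(b)$ such that
\[
\psi(e,|e-b|)-\Gamma(\psi)\le\kappa(b)e\qquad(e\in J).
\]
Choose a finite grid in $J$, containing both endpoints, so fine that
$\psi(e,|e-u|)$ varies by at most $\epsilon$ as $u$ ranges over a cell, for every
$e$. Let $h$ interpolate $\kappa$ linearly between the grid points. A convex
combination of the inequalities at the two ends of a cell gives
\[
\psi(e,|e-u|)-\Gamma(\psi)\le\epsilon+h(u)e\qquad(e,u\in J).
\]
By \eqref{eq:gap} and monotonicity,
$\psi(e_t,\Delta_t^k)\le\psi(e_t,|e_t-u_t^k|)$. Multiply by $I_t^k$, average,
apply \eqref{eq:cal}, and let $\epsilon\to0$.

(iii) Take $\psi=|e|^p-c_p^p\Delta^p$ in (ii). The definition of $c_p$, applied
to $Z=\xi-b$, shows that $\Gamma(\psi)\le0$.
\end{proof}

\subsection{Double Robustness and Set Size}\label{app:dr}

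We first justify the convention on flat parts. Let $\phi$ be a Normal density
restricted to $\cY$ and renormalized. Replace $\hat f_t$ by
$(1-\eta_t)\hat f_t+\eta_t\phi$, where $\eta_t$ is an independent uniform draw
from $(0,1/t)$. For almost every pair $(y,y')$ we have $\phi(y)\ne\phi(y')$, and
then the new density at $X_t$ ties $y$ with $y'$ for at most one value of
$\eta_t$. By Fubini's theorem the tied pairs almost surely form a null set, so
there are no flat parts. The change is at most $1/t$ in total variation.

\begin{proof}[Proof of Theorem~\ref{thm:dr}]
It suffices to treat integer $R$. Under Assumption~\ref{as:density}, a further
subsequence of $\epsilon_{n,R}$ converges to zero almost surely, so
$\inf_n\epsilon_{n,R}=0$ almost surely. The frozen model $(n,R)$ has error at
most $\epsilon_{n,R}$ whenever it is active. Theorem~\ref{thm:main}(i) applies to
all of these models at once, and gives
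\[
\limsup_t|e_t|\,\one\{\|X_t\|\le R\}\le2\inf_n\epsilon_{n,R}=0 .
\]

Under Assumption~\ref{as:score}, fix $\epsilon>0$. By continuity, each point of
$\mathbb B$ lies in an open rational box $B$ for which some listed $g$ satisfies
$\sup_q|g(q)-F(q\mid v)|\le\epsilon$ for all $v\in B\cap\mathbb B$.
Theorem~\ref{thm:main}(i) gives $\limsup_t|e_t|\one\{Z_t\in B\}\le2\epsilon$.
Finitely many such boxes cover the compact set $\{v\in\mathbb B:\|v\|\le R\}$.
Letting $\epsilon\to0$ proves the first claim.

In either case, bounded convergence gives
$\limsup_t\E|e_t|\le\limsup_t\PP(\|Z_t\|>R)$ for every $R$. This proves the claim
for sequences bounded in probability. Finally, the current density has error at
most $\tau_t$, so the last claim follows from Theorem~\ref{thm:main}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
We use the Neyman--Pearson argument. Since $|e_t|<\alpha$, we have $q_t>0$. The
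bound is trivial if $q_t=\infty$, so let $c=q_t\hat c_t\in(0,\infty)$. Write
$\hat P$ for the fitted law. If $P_t(A)\ge1-\alpha+r_t$, then
\[
\hat P(A)\ge1-\alpha+|e_t|+\tau_t\ge P_t(\hat C_t)+\tau_t\ge\hat P(\hat C_t).
\]
The fitted density is at least $c$ on $\hat C_t$ and below $c$ elsewhere.
Therefore
\[
c\,|A\setminus\hat C_t|\ge\hat P(A\setminus\hat C_t)
\ge\hat P(\hat C_t\setminus A)\ge c\,|\hat C_t\setminus A| ,
\]
and so $|\hat C_t|\le v_t(1-\alpha+r_t)$.

The function $v_t$ is finite on $[0,1)$. It is convex there by Lyapunov's
convexity theorem, applied to $P_t$ and Lebesgue measure on the union of two
competing sets. Interpolating between $1-\alpha$ and $1-\alpha/2$ gives the
stated bound. Under the additional conditions, $r_t=o_p(1)$ by
Theorem~\ref{thm:dr}.
\end{proof}

\subsection{Optimality Results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $D_t=P^0(\hat C_t\triangle A)$. Since $dP^\theta/dP^0\le1/\beta$,
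\begin{equation}\label{eq:close}
|e_t-\theta_t|=|P^{\theta_t}(\hat C_t^c)-P^{\theta_t}(A^c)|\le D_t/\beta .
\end{equation}
We draw the $\theta_t$ at random, independently of each other and of the seed,
with mean zero. The map $\theta\mapsto P^\theta$ is affine, so the responses are
then marginally i.i.d.\ from $P^0$, and consistency applies to $(D_t)$. By
Fubini's theorem, an event of probability one in this experiment has probability
one for almost every fixed sequence $(\theta_t)$. It is therefore enough to prove
each claim almost surely for a random sequence.

(i) By consistency there are times $t_1<t_2<\cdots$ with $\E D_{t_n}\le2^{-n}$,
so $D_{t_n}\to0$ almost surely. Let $\theta_{t_n}$ equal $2b$ with probability
$1/(n+1)$ and $-2b/n$ otherwise, and let $\theta_t=0$ at all other times. These
variables lie in $J$ and have mean zero. By the second Borel--Cantelli lemma,
$\theta_{t_n}=2b$ infinitely often. Hence $\limsup_t|\theta_t-b|=b$ and
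$\limsup_t|\theta_t|=2b$, while \eqref{eq:close} gives $\limsup_t|e_t|\ge2b$.

(ii) Let the $\theta_t$ be i.i.d.\ copies of $\xi$. Almost surely, their
empirical distribution converges weakly to the law of $\xi$. By consistency there
are deterministic $T_n\to\infty$ with $T_n^{-1}\sum_{t\le T_n}D_t\to0$ almost
surely. On these two events, \eqref{eq:close} and uniform continuity give, for
every $b$ and $\psi$,
\[
\frac1{T_n}\sum_{t\le T_n}\psi(e_t,\Delta_t^b)
=\frac1{T_n}\sum_{t\le T_n}\psi(\theta_t,|\theta_t-b|)+o(1)
\to\E\,\psi(\xi,|\xi-b|).
\]

(iii) Choose a bounded $Z$ with $\E|Z-\E Z|^p>c^p\E|Z|^p$, and rescale it so that
$|Z|\le\min(\epsilon,\beta/2)$. Use the construction in (ii) with $\xi=Z-\E Z$
and $b=-\E Z$. Then $\|\Delta^b\|_p^p=\E|Z|^p$ and
$\|\Delta^0\|_p^p=\E|\xi|^p$. The criterion $\psi=|e|^p$ gives
$\|e\|_p^p\ge\E|\xi|^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
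We use Assouad's method. Let $n=\lfloor T/m\rfloor$ if $p\le2$ and $n=1$ if
$p>2$, and put $\gamma=\beta/(4\sqrt n)$. Split the first $mn$ times into $m$
blocks of length $n$. For $\sigma\in\{-1,1\}^m$, let $\theta_t=\sigma_l\gamma$ on
block $l$ and $\theta_t=0$ after time $mn$. The list consists of the exact score
forecasts for these $2^m$ processes.

Bounding the Kullback--Leibler divergence by the chi-squared divergence gives
\[
\mathrm{KL}(P^\gamma\,\|\,P^{-\gamma})
\le\frac{4\gamma^2}{(\alpha-\gamma)(1-\alpha+\gamma)}
\le\frac{16\gamma^2}\beta\le\frac1{2n}.
\]
Let $\PP_+$ and $\PP_-$ be the laws for two sign vectors that differ only in
block $l$, with $\sigma_l=1$ and $\sigma_l=-1$ respectively. Pinsker's inequality
gives $\TV(\PP_+,\PP_-)\le1/2$.

Fix $t$ in block $l$. The candidate sets are nested, so either
$\hat C_t\subseteq A$ or $\hat C_t\supseteq A$. In the first case $e_t\ge\gamma$
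under $\PP_+$, and in the second $e_t\le-\gamma$ under $\PP_-$. Thus
\[
\E_+|e_t|+\E_-|e_t|\ge\gamma\big\{\PP_+(\hat C_t\subseteq A)
+\PP_-(\hat C_t\not\subseteq A)\big\}\ge\gamma/2 .
\]
Averaging over $\sigma$ and $t\le mn$ shows that $\E\|e\|_{1,mn}\ge\gamma/4$ for
some $\sigma$. For this process,
\[
\E\|e\|_{p,T}\ge\Big(\frac{mn}T\Big)^{1/p}\E\|e\|_{1,mn}
\ge\Big(\frac{mn}T\Big)^{1/p}\frac\beta{16\sqrt n}.
\]
The claim follows from $T/2\le mn\le T$ when $p\le2$, and from $n=1$ when $p>2$.
\end{proof}

\end{document}
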